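\documentclass[a4paper,UKenglish]{lipics-v2019}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Cantor}{\{0,1\}^\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}

\title{Spaces that Support Verification but not Learning}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Spaces that Support Verification but not Learning}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Computability}
\keywords{Computable analysis, classifiers, learners, compactness, effective metrization}
\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
Crook, Morgan, Pauly and Roggenbach showed that a range of verification tasks for machine learning are computable on every computably compact, overt and Hausdorff space. We show that such a space need not carry any computable classifier that uses two colours. For every oracle $Z$ we give the unit cube a computably admissible representation with all these properties, and with the Euclidean topology, in which every such classifier computes $Z$. In particular, the theorem that compact Hausdorff spaces are regular fails effectively, even on the unit interval. We also prove that this failure is the only obstacle. For computably admissible, compact, Hausdorff and separable spaces, effective local compactness, computable metrizability and the existence of a computable learner that reproduces its training labels are all equivalent. No effective countable base is assumed.
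\end{abstract}

\section{Introduction}

Machine learning (ML) produces classifiers from labelled data, and verification asks whether those classifiers behave as intended. Crook, Morgan, Pauly and Roggenbach \cite{cmpr} formalise both activities in computable analysis, and record which properties of the space of inputs each verification task uses. Their procedures for testing whether a classifier is constant, whether a learner ever contradicts its training labels, and whether one more training point can change a prediction need only computable compactness, overtness and Hausdorffness. Their treatment of adversarial examples and of sparsity uses a computable metric as well.

Classically this extra assumption costs nothing, since a countably based compact Hausdorff space is metrizable. In \cite[Section 5]{cmpr} the choice of metric spaces is justified along similar lines, either from an effective countable base or relative to an oracle. There, Hausdorffness is also interpreted as the ability to tell any two points apart by a computable classifier. This leaves three questions about how far the framework extends:
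\begin{itemize}
\item If the metric-free verification procedures are available and the topology is Euclidean, can we at least tell \emph{some} two points apart by a computable classifier?
\item If an oracle is needed, how strong does it have to be?
\item Which additional assumption is exactly enough to dispense with it?
\end{itemize}

Our main result, Theorem \ref{theo:main}, gives the worst possible answers to the first two. There may be no computable classifier with two colours, and the oracles that provide one may be exactly those that compute a set $Z$ chosen in advance. Without $Z$, no learner produces a classifier with two colours on any training data, and no ball other than the whole space can be certified free of adversarial examples. With $Z$, the space is the ordinary unit cube.

Theorem \ref{theo:char} answers the third question. On a computably admissible, compact, Hausdorff and separable space, either effective local compactness or a computable learner that reproduces its training labels already yields a computable metric space. Two further examples show that compactness cannot be dropped here, that separability cannot be weakened to overtness, and that the learner must not depend on the names of its data.

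\paragraph*{Earlier work}
The closest positive result is due to Pauly and Tsuiki \cite[Section 2.3]{paulytsuiki}. They record the question whether computably compact, computably Hausdorff spaces are computably regular, and prove this for spaces with an effectively open representation. Metrizability then follows from Schr\"oder's theorem \cite{schroder98,gsw}. Theorem \ref{theo:main} answers the general question in the negative. Pauly \cite[Proposition 8 and Section 4]{pauly-lc} derives metrizability of computably Hausdorff spaces from effective local compactness, assuming an effective countable base and a dense computable sequence of \emph{names}. In the compact case, Theorem \ref{theo:char} constructs the base from a dense computable sequence of \emph{points}.

On the negative side, Schr\"oder \cite[Section 4.8]{schroder20} notes that the one-point compactification of Baire space is effectively Hausdorff but not topologically Hausdorff. That obstruction to regularity is topological, whereas ours occurs on $[0,1]$. Brattka and Rauzy \cite{brattkarauzy} show that countably based spaces need not be effectively so, and separate several versions of the effective notion. Neumann, Pauly, Pradic and Valenti \cite{nppv} construct a computably Hausdorff two-point space with no witness of computable Hausdorffness. They also construct an infinite computably discrete space without non-trivial decidable properties, which is not computably Hausdorff. We know of no earlier computably admissible, computably compact and computably Hausdorff space that is metrizable but not computably so.

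Section \ref{sec:background} fixes terminology. Section \ref{sec:anchors} describes the construction behind all our examples and shows that it is universal. The lower bound is proved in Section \ref{sec:lower} and the characterisation in Section \ref{sec:char}. Section \ref{sec:hyp} examines the hypotheses of the latter.

\section{Represented spaces, classifiers and learners}
\label{sec:background}

We use the framework of \cite{pauly-synthetic}, and write $\mathcal{O}(\X)$, $\mathcal{A}(\X)$ and $\mathcal{K}(\X)$ for the spaces of open, closed and compact subsets of a represented space $\X=(X,\delta)$. All spaces are non-empty. We call $\X$
\begin{itemize}
\item \emph{computably compact} if $U=X$ is semidecidable for $U\in\mathcal{O}(\X)$;
\item \emph{computably Hausdorff} if $x\neq y$ is semidecidable;
\item \emph{computably admissible} if $x$ can be computed from $\{U\mid x\in U\}\in\mathcal{O}(\mathcal{O}(\X))$;
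\item \emph{computably separable} if it has a dense computable sequence.
\end{itemize}
The last property makes $\X$ \emph{computably overt}, i.e.\ $U\neq\emptyset$ is semidecidable.

\begin{definition}
A \emph{verification space} is a represented space with all four of these properties.
\end{definition}

Fix a set of colours $\mathbf{k}=\{0,\ldots,k-1\}$ with $k\geq 2$. As in \cite{cmpr}, a \emph{classifier} is an element of $\mathcal{C}(\X,\mathbf{k}_\bot)$, where $\bot$ stands for divergence. Equivalently, it is a $k$-tuple of pairwise disjoint open sets. A \emph{learner} is an element of $\mathcal{C}((\X\times\mathbf{k})^*,\mathcal{C}(\X,\mathbf{k}_\bot))$. On a verification space, the operations $\mathrm{doesDeviate}$ and $\mathrm{robustPoint}$ of \cite{cmpr} are computable. So are $\mathrm{existsValue}$, $\mathrm{forallValue}$, $\mathrm{fixedValue}$ and $\mathrm{constantValue}$ with the whole space as the region.

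\begin{definition}
A classifier is \emph{non-trivial} if it takes at least two values in $\mathbf{k}$. A learner $L$ is \emph{faithful} if $L((x_i,n_i)_{i\leq\ell})(x_m)=n_m$ for all $m\leq\ell$ whenever the $x_i$ are pairwise distinct.
\end{definition}

\subsection*{Local compactness and metrization}

A space is \emph{effectively locally compact} \cite[Definition 1]{pauly-lc} if from names of $x\in U\in\mathcal{O}(\X)$ we can compute some $V\in\mathcal{O}(\X)$ and $C\in\mathcal{K}(\X)$ with $x\in V\subseteq C\subseteq U$. It is \emph{computably regular} if from the same input we can compute disjoint open sets $V^0\ni x$ and $V^1\supseteq X\setminus U$. In both cases the output may depend on the names. On a computably compact, computably Hausdorff space we can translate between $\mathcal{A}(\X)$ and $\mathcal{K}(\X)$, so the two notions coincide.

A space is \emph{effectively countably based} if there is a computable sequence $(U_i)$ of open sets such that, given $U\in\mathcal{O}(\X)$, we can enumerate some $I$ with $U=\bigcup_{i\in I}U_i$. It is \emph{computably metrizable} if it embeds computably into a computable metric space. If it also has a dense computable sequence, it is then computably isomorphic to a (not necessarily complete) computable metric space built on that sequence. We use the following consequence of Schr\"oder's metrization theorem.

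\begin{proposition}[{\cite[Corollary 6]{paulytsuiki}; see also \cite[Theorem C]{brattkarauzy}}]
\label{prop:metrization}
Every computably admissible, effectively countably based, computably compact and computably Hausdorff space is computably metrizable.
\end{proposition}

\section{Spaces with anchored names}
\label{sec:anchors}

Let $K$ be a computably closed subspace of a computably compact computable metric space. A \emph{basic set} is the trace on $K$ of a finite union of rational balls. If $K\subseteq\Cantor$ we use cylinders, so that basic sets are clopen. We name an open set $W\subseteq K$ by a list of basic sets with union $W$. We name a closed set $S\subseteq K$ by a list of all basic sets containing $S$, in any order and with repetitions allowed. These are equivalent to the usual representations of $\mathcal{O}(K)$ and of $\mathcal{A}(K)\cong\mathcal{K}(K)$.

For a finite list $\sigma$ of basic sets, let $[\sigma]$ be their intersection. Thus $\sigma$ extends to a name of $S$ iff $S\subseteq[\sigma]$.

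\begin{definition}
Let $\rho:K\to X$ and $s:X\to K$ be arbitrary maps with $\rho(s(x))=x$ for all $x$. We call $s(x)$ the \emph{anchor} of $x$. A \emph{carrier} of $x$ is a closed set $S\subseteq K$ with
\[s(x)\in S\subseteq\rho^{-1}(x).\]
In the \emph{anchored space} $\X$ given by $(K,\rho,s)$, the names of $x$ are the names of its carriers. A \emph{lift} of $U\subseteq X$ is an open set $W\subseteq K$ with $\rho^{-1}(U)\subseteq W$ and $s^{-1}(W)=U$.
\end{definition}

No continuity or definability is asked of $\rho$ or $s$. Naming a point by a closed set is reminiscent of the de Groot dual of Kihara and Pauly \cite{degroot}, where a point is named by the closure of its singleton.

\begin{lemma}
\label{lem:lift}
In an anchored space we can compute a lift of any given $U\in\mathcal{O}(\X)$. Conversely, from a lift of a set $U$ we can compute $U\in\mathcal{O}(\X)$.
\end{lemma}

\begin{proof}
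Let $W$ be the union of all $[\sigma]$ such that the membership test for $U$ accepts after reading $\sigma$. If $s(x)\in W$, then the test accepts some name of the carrier $\{s(x)\}$, so $x\in U$. If $\rho(b)\in U$, then it accepts the names of the carrier $\{b,s(\rho(b))\}$, so $b\in W$. Hence $W$ is a lift. Conversely, if $W$ is a lift of $U$ and $S$ is a carrier of $x$, then $x\in U$ iff $S\subseteq W$, and this is semidecidable.
\end{proof}

\begin{theorem}
\label{theo:normal}
A represented space is computably compact, computably Hausdorff and computably admissible iff it is computably isomorphic to an anchored space. In this case we may take $K\subseteq\Cantor$.
\end{theorem}

\begin{proof}
Let $\X$ be anchored. If $W$ is a lift of $U$, then $U=X$ iff $W=K$, so $\X$ is computably compact. Carriers of distinct points are disjoint, while two carriers of the same point share its anchor. So $\X$ is computably Hausdorff. From the neighbourhood filter of $x$ we can therefore compute the open set $\{y\mid x\in X\setminus\{y\}\}=X\setminus\{x\}$, and then a lift $W$ of it. As $K\setminus W$ is a carrier of $x$, the space is computably admissible.

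Now let $\X=(X,\delta)$ have the three properties. For a word $u\in\mathbb{N}^*$ let $\delta[u]$ be the set of points having a name with prefix $u$. We may take a name of $U\in\mathcal{O}(\X)$ to be an enumeration of a set $T$ of words such that, for $p\in\dom(\delta)$, we have $\delta(p)\in U$ iff $p$ has a prefix in $T$. Let $E$ be the c.e.\ set of pairs of words on which the inequality test accepts. Let $\mathcal{F}$ be the c.e.\ family of finite sets $F$ of words such that the test for $U=X$ accepts after reading some finite enumeration of $F$.

Every $F\in\mathcal{F}$ satisfies $\bigcup_{u\in F}\delta[u]=X$. Indeed, if $x$ were missing from the union, the accepted enumeration could be continued to a name of $X\setminus\{x\}$.

Identify subsets of $\mathbb{N}^*$ with points of Cantor space, and consider the computably closed set
\[K=\{z\subseteq\mathbb{N}^*\mid (z\times z)\cap E=\emptyset\text{ and }z\cap F\neq\emptyset\text{ for all }F\in\mathcal{F}\}.\]
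If $z\in K$, then $\mathbb{N}^*\setminus z$ includes no member of $\mathcal{F}$, so an enumeration of it is not a name of $X$. Hence some $p\in\dom(\delta)$ has all its prefixes in $z$. Put $\rho(z)=\delta(p)$. This does not depend on the choice of $p$, because $z\times z$ avoids $E$. Put $s(x)=\{u\mid x\in\delta[u]\}$. Then $s(x)\in K$, by the correctness of the inequality test and the previous paragraph, and $\rho(s(x))=x$.

From $p\in\dom(\delta)$ we compute $S_p=\{z\in K\mid z\text{ contains all prefixes of }p\}$, which is a carrier of $\delta(p)$. Conversely, let $S$ be a carrier of $y$. The condition $S_p\cap S=\emptyset$ semidecides $\delta(p)\neq y$, so we have $X\setminus\{y\}\in\mathcal{O}(\X)$. Since $y\in U$ iff $U\cup(X\setminus\{y\})=X$, compactness gives the neighbourhood filter of $y$. Admissibility then gives a $\delta$-name of $y$.
\end{proof}

The next lemma lets us control the topology of an anchored space while choosing $\rho$ freely on most of $K$.

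\begin{lemma}
\label{lem:core}
Let $\mathbf{C}$ and $\M$ be computably compact computable metric spaces, let $K=C\times M$, and let $\pi:K\to M$ be the projection. Let $\X$ be an anchored space given by $(K,\rho,s)$ with underlying set $M$. Suppose that a $Z$-computably closed set $K_0\subseteq K$ contains all anchors, and that $\rho=\pi$ on $K_0$. Then the identity between $\M$ and $\X$ is $Z$-computable in both directions.
\end{lemma}

\begin{proof}
From $x\in\M$ and $Z$ we compute the carrier $K_0\cap\pi^{-1}(x)$. From a carrier $S$ of $x$ and $Z$ we compute $\pi(S\cap K_0)=\{x\}\in\mathcal{K}(\M)$, and hence $x\in\M$.
\end{proof}

\section{A lower bound for classifiers and learners}
\label{sec:lower}

\begin{theorem}
\label{theo:main}
Let $\M$ be a computably compact computable metric space without isolated points, for instance $[0,1]^d$, and let $Z\in\Cantor$. There is a verification space $\X_Z$ with underlying set $M$ such that:
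\begin{enumerate}
\item The identity between $\M$ and $\X_Z$ is $Z$-computable in both directions. The two spaces have the same topology and the same computable points.
\item A single algorithm computes $Z$ from every name of every non-trivial classifier on $\X_Z$.
\item Every name of a non-empty, non-dense set $U\in\mathcal{O}(\X_Z)$ computes $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(q_n)$ be a dense computable sequence of distinct points of $\M$, with range $Q$. By the Baire category theorem, $M\setminus Q$ is dense too.

We need a map $g:Q\to Q$, computable on indices, with $g^{-1}(q)$ dense for every $q\in Q$. To obtain it, go through all pairs $(q,B)$ of a point of $Q$ and a rational ball. For each pair, pick an index $n$ larger than all those picked earlier with $q_n\in B$, and set $g(q_n)=q$. Send the remaining points to $q_0$.

Let $\zeta$ be the sequence $1Z$, and let $K=\Cantor\times M$. We take $\X_Z$ to be the anchored space with
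\[
s(x)=\begin{cases}(0^\omega,x)&\text{if }x\in Q,\\(\zeta,x)&\text{otherwise,}\end{cases}
\qquad
\rho(w,x)=\begin{cases}g(x)&\text{if }x\in Q\text{ and }w\notin\{0^\omega,\zeta\},\\x&\text{otherwise.}\end{cases}
\]

\begin{enumerate}
\item Lemma \ref{lem:core} applies with $K_0=\{0^\omega,\zeta\}\times M$, so the topologies agree. The carriers $\{(0^\omega,q_n)\}$ make $(q_n)$ a computable sequence in $\X_Z$. Together with Theorem \ref{theo:normal}, this shows that $\X_Z$ is a verification space. For $x\notin Q$ we have $\rho^{-1}(x)=\Cantor\times\{x\}$, so names of such points translate in both directions without an oracle. Hence the computable points agree.

\item Given a non-trivial classifier $f$, search for $q\in Q$ and colours $i\neq j$ with $f(g(q))=i$ and $f(q)=j$. The search succeeds, because one non-empty colour class contains a point of $Q$, and the $g$-preimage of that point meets any other non-empty colour class. Put $U=f^{-1}(i)$ and $V=f^{-1}(j)$, and compute a lift $W$ of $U$. We claim that
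\begin{equation}
\label{eq:singleton}
\{w\in\Cantor\mid w(0)=1\text{ and }(w,q)\notin W\}=\{\zeta\}.
\end{equation}
If $w(0)=1$ and $w\neq\zeta$, then $\rho(w,q)=g(q)\in U$, so $(w,q)\in W$. On the other hand, every $x\in V\setminus Q$ lies outside $U$, so $(\zeta,x)=s(x)\notin W$. The point $q$ is a limit of such $x$, and $W$ is open. Hence $(\zeta,q)\notin W$.

The left side of (\ref{eq:singleton}) is available to us as a closed subset of Cantor space. As it is a singleton, we can compute its element.

\item Let $V$ be a non-empty open set disjoint from $U$, and fix $q\in V\cap Q$ with $g(q)\in U$. The proof of (\ref{eq:singleton}) applies to any lift $W$ of $U$. \qedhere
\end{enumerate}
\end{proof}

\paragraph*{Consequences for learning and for adversarial examples}
On $\X_Z$, producing a single classifier with two colours is as hard as recovering the entire metric structure.

\begin{corollary}
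\label{cor:main}
For every oracle $A$, the following are equivalent:
\begin{enumerate}
\item $A$ computes $Z$.
\item There is an $A$-computable non-trivial classifier on $\X_Z$.
\item Some $A$-computable learner on $\X_Z$ returns a non-trivial classifier on some training data, which need not be computable.
\item For some closed $B\neq M$ with non-empty interior, $\forall x\in B\ f(x)=0$ is an $A$-semidecidable property of classifiers $f$ on $\X_Z$.
\item There is a non-constant $A$-computable function $\X_Z\to\mathbb{R}$.
\item $\X_Z$ is computably regular (equivalently, effectively locally compact) relative to $A$.
\item $\X_Z$ is computably metrizable relative to $A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statements 2--7 hold for $\M$, and so follow from 1. Theorem \ref{theo:main}(2) gives $2\Rightarrow1$.

For $3\Rightarrow2$, suppose that the learner assigns distinct colours to $x$ and $y$ on some data. This is an open condition on each training point separately, so we can move the training points into $Q$ one at a time. On the resulting data the learner returns an $A$-computable non-trivial classifier.

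Statement 7 implies 5, using the distance from $q_0$. Each of 4, 5 and 6 provides an $A$-computable open set that is neither empty nor dense, and so implies 1 by Theorem \ref{theo:main}(3). For 4 it is $M\setminus B$: to semidecide $y\notin B$, test the classifier that is $\bot$ at $y$ and $0$ elsewhere. For 5 it is the preimage of a suitable rational half-line. For 6 it is the set $V^0$ obtained from the input $q_0\in M\setminus\{q_1\}$.
\end{proof}

Thus the procedure $\mathrm{locallyConstant}$ of \cite{cmpr} does not extend to verification spaces, even for one fixed ball and with the help of any fixed oracle. The corollary also concerns the proposition in \cite[Section 5]{cmpr} that distinct points of a countably based Hausdorff space are separated by computable classifiers. It must be read with a base of computably open sets, as in its proof. With a merely topological base, its conclusion can fail for every pair of points.

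\section{Faithful learners and metrizability}
\label{sec:char}

We now determine exactly which verification spaces are metric. A \emph{separating sequence} is a sequence of classifiers $(f_t)$ such that for all $x\neq y$ there is a $t$ with $f_t(x)=0$ and $f_t(y)=1$.

\begin{theorem}
\label{theo:char}
The following are equivalent for a verification space $\X$:
\begin{enumerate}
\item $\X$ is computably isomorphic to a computable metric space.
\item $\X$ has a computable faithful learner.
\item $\X$ is effectively locally compact.
\item $\X$ has a computable separating sequence.
\item $\X$ is effectively countably based.
\end{enumerate}
\end{theorem}

The difficult implication is $3\Rightarrow4$. Running the local compactness algorithm on the given names of the dense points is not enough, since its output depends on names and those names need not be dense among all names. We will use the correctness of the algorithm to narrow down where the anchors of the dense points can be. This certifies enough further names on which to run it.

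\begin{proposition}
\label{prop:hard}
Every effectively locally compact verification space has a computable separating sequence.
\end{proposition}

\begin{proof}
By Theorem \ref{theo:normal} we may assume that $\X$ is anchored, with $K\subseteq\Cantor$. Let $(S_n)$ be a computable sequence of carriers of a dense sequence $(q_n)$.

By computable regularity and Lemma \ref{lem:lift} there is a machine $\Phi$ with the following behaviour. Given names of a carrier of $x$ and of a lift of $U\ni x$, it enumerates lifts $W^0,W^1$ of disjoint open sets $V^0\ni x$ and $V^1\supseteq X\setminus U$. On any other input we still regard the basic sets that it lists as defining two open subsets of $K$.

\medskip\noindent\emph{Queries.}
A \emph{query} is a triple $t=(\sigma,\tau,n)$, where $\sigma,\tau$ are finite lists of basic sets and $n\in\mathbb{N}$. Let $W^0_t,W^1_t$ be the sets that $\Phi$ enumerates on the following inputs. The first is $\sigma$, followed by a list, computed from $t$, of all basic sets containing $S_n\cap[\sigma]$. The second is $\tau$, followed by $K,K,\ldots$. These sets are computably open uniformly in $t$.

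Call $t$ \emph{genuine} if $s(q_n)\in[\sigma]$. In that case the inputs name a carrier of $q_n$ and a lift of $X$. So $W^0_t,W^1_t$ are then lifts of disjoint open sets $V^0_t,V^1_t$.

Since $\Phi$ produces each piece of output after reading finite prefixes of its inputs, we have:
\begin{itemize}
\item[(F)] Suppose that $\Phi$ enumerates $W^0,W^1$ on names of a carrier $S$ and of a lift, and let $a\in W^0$ and $b\in W^1$. Then there are $\sigma,\tau$ with $S\subseteq[\sigma]$ such that $a\in W^0_{(\sigma,\tau,n)}$ and $b\in W^1_{(\sigma,\tau,n)}$ for every $n$.
\end{itemize}

\medskip\noindent\emph{Possible anchors.}
Let $P$ be the set of all $z=(z_n)\in\prod_n S_n$ such that, for every query $t=(\sigma,\tau,n)$ and every $m$,
\begin{equation}
\label{eq:consistent}
z_n\in[\sigma]\ \Longrightarrow\ z_m\notin W^0_t\cap W^1_t.
\end{equation}
This is a computably closed, and hence computably compact, subset of $(\Cantor)^\mathbb{N}$. It contains $z^*=(s(q_n))_n$, because $V^0_t\cap V^1_t=\emptyset$ for genuine $t$.

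For $R\subseteq P$ and $x\in X$ define the closed set
\[\Lambda(R,x)=\bigcap_{V\ni x\text{ open}}\cl\{z_m\mid z\in R,\ q_m\in V\}\subseteq K.\]
The intersection is over a downward directed family. Hence $\Lambda(R\cup R',x)=\Lambda(R,x)\cup\Lambda(R',x)$. Also, by compactness of $K$, an open set containing $\Lambda(R,x)$ contains one member of the family. As every open $V\ni x$ contains some $q_n$, we obtain:
\begin{itemize}
\item[(D)] If $\Lambda(R,x)\subseteq[\sigma]$, then there is an $n$ with $z_n\in[\sigma]$ for all $z\in R$.
\end{itemize}

\medskip\noindent\emph{Step 1: $\Lambda(\{z\},x)\subseteq\rho^{-1}(x)$ for every $z\in P$.}
Suppose that $b\in\Lambda(\{z\},x)$ and $y=\rho(b)\neq x$. Run $\Phi$ on the carrier $\{b,s(y)\}$ of $y$ and a lift of $X\setminus\{x\}$. Then $b\in W^0$ and $x\in V^1$. By the choice of $b$, there is an $m$ with $z_m\in W^0$ and $q_m\in V^1$. The latter gives $z_m\in\rho^{-1}(q_m)\subseteq W^1$.

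By (F) there are $\sigma,\tau$ with $b\in[\sigma]$ and $z_m\in W^0_{(\sigma,\tau,n)}\cap W^1_{(\sigma,\tau,n)}$ for all $n$. Again by the choice of $b$, some $z_n$ lies in $[\sigma]$. This contradicts (\ref{eq:consistent}).

\medskip\noindent\emph{Step 2: $\Lambda(P,x)\subseteq\rho^{-1}(x)$.}
Let $b\in K$ with $y=\rho(b)\neq x$, and consider any $z\in P$. By Step 1, the set $\Lambda(\{z,z^*\},x)\cup\{s(x)\}$ is a carrier of $x$. Run $\Phi$ on it and a lift of $X\setminus\{y\}$. Then $s(x)\in W^0$ and $b\in W^1$. By (F) and (D) there is a query $t=(\sigma,\tau,n)$ with
\[z_n\in[\sigma],\qquad s(q_n)\in[\sigma],\qquad s(x)\in W^0_t,\qquad b\in W^1_t.\]
In particular $t$ is genuine and $x\in V^0_t$.

The condition $z_n\in[\sigma]$ is open in $z$, and $P$ is compact. So there is a finite set $T$ of genuine queries, each with $x\in V^0_t$ and $b\in W^1_t$, such that every $z\in P$ satisfies $z_n\in[\sigma]$ for some $(\sigma,\tau,n)\in T$. Put $V=\bigcap_{t\in T}V^0_t$ and $N=\bigcap_{t\in T}W^1_t$. These are open neighbourhoods of $x$ and $b$ respectively.

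Let $z\in P$ and $q_m\in V$, and choose $t=(\sigma,\tau,n)\in T$ with $z_n\in[\sigma]$. Since $W^0_t$ is a lift of $V^0_t$, we have $z_m\in W^0_t$. By (\ref{eq:consistent}), $z_m\notin W^1_t$, and so $z_m\notin N$. This shows that $b\notin\Lambda(P,x)$.

\medskip\noindent\emph{Step 3: the separating sequence.}
Call $t=(\sigma,\tau,n)$ \emph{certified} if $z_n\in[\sigma]$ for all $z\in P$. As $P$ is computably compact, we can enumerate the certified queries. They are genuine, since $z^*\in P$. So by Lemma \ref{lem:lift} we can compute, for each certified $t$, the classifier $f_t$ with colour $0$ on $V^0_t$ and colour $1$ on $V^1_t$.

Let $x\neq y$. By Step 2, $\Lambda(P,x)\cup\{s(x)\}$ is a carrier of $x$. Run $\Phi$ on it and a lift of $X\setminus\{y\}$. By (F) and (D) there is a certified $t$ with $s(x)\in W^0_t$ and $s(y)\in W^1_t$. That is, $f_t(x)=0$ and $f_t(y)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:char}]
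$1\Rightarrow2$. Use the nearest neighbour rule: give $x$ the colour $c$ iff there is an $i$ with $n_i=c$ such that $d(x,x_i)<d(x,x_j)$ for all $j$ with $n_j\neq c$.

$1\Rightarrow3$. Search for a rational ball containing $x$ such that the corresponding closed ball lies in $U$.

$2\Rightarrow4$. Let $L$ be faithful and let $(q_n)$ be a dense computable sequence. Put $f_{n,m}=L((q_n,0),(q_m,1))$. For $x\neq y$, consider the condition on $(x',y')$ that $L((x',0),(y',1))$ maps $x$ to $0$ and $y$ to $1$. It holds at $(x,y)$ and is open in each variable, so it holds at some $(q_n,q_m)$.

$3\Rightarrow4$. This is Proposition \ref{prop:hard}.

$4\Rightarrow5$. For finite $I$ let $U_I=\bigcap_{t\in I}f_t^{-1}(0)$ and $V_I=\bigcup_{t\in I}f_t^{-1}(1)$. Given $U$, enumerate all $I$ with $U\cup V_I=X$. For these we have $U_I\subseteq U$. If $x\in U$, then $U$ and the sets $f_t^{-1}(1)$ with $f_t(x)=0$ cover $X$. A finite subcover gives an enumerated $I$ with $x\in U_I$.

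$5\Rightarrow1$. This follows from Proposition \ref{prop:metrization} and computable separability.
\end{proof}

\section{On the hypotheses of the characterisation}
\label{sec:hyp}

\paragraph*{Learners that depend on names}
The result of training may depend on how the data are encoded, and \cite[Section 5]{cmpr} discusses when dependence on names can be removed. A \emph{name-dependent learner} is an algorithm that turns every name of training data into a name of a classifier, where different names of the same data may give different classifiers. It is faithful if, on pairwise distinct points, all these classifiers reproduce the labels. Theorem \ref{theo:char} tolerates dependence on names in the local compactness algorithm. It does not tolerate it in the learner.

\begin{theorem}
\label{theo:names}
For every $Z\in\Cantor$ there is a verification space $\Y_Z$, $Z$-computably isomorphic to $[0,1]$, such that:
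\begin{enumerate}
\item Any two distinct points are separated by a computable classifier, and there is a computable faithful name-dependent learner.
\item There is an $A$-computable faithful learner iff $A$ computes $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I_i=(2^{-i-1},2^{-i})$ and $c_i=2^{-i}/\sqrt2\in I_i$. On $K=\{0,1\}\times[0,1]$ put $\rho(\beta,x)=x$, with the exception that $\rho(1-Z(i),c_i)=0$ for each $i$. Put $s(x)=(Z(i),x)$ for $x\in I_i$, and $s(x)=(0,x)$ for the remaining $x$. Let $\Y_Z$ be the anchored space. Lemma \ref{lem:core} applies with $K_0=K\setminus\bigcup_i(\{1-Z(i)\}\times I_i)$. Each rational $q$ has the carrier $\{0,1\}\times\{q\}$, so $\Y_Z$ is a verification space.

\begin{enumerate}
\item A \emph{cell} is a closed rational interval $J\subseteq(0,1]$ that either contains no $c_i$, or lies in some $I_i$ and is given together with the bit $Z(i)$. Let $J^\circ$ be its interior in $[0,1]$. Then $\{0,1\}\times J^\circ$ is a lift of $J^\circ$. A lift of $[0,1]\setminus J$ is $\{0,1\}\times([0,1]\setminus J)$, enlarged by $\{1-Z(i)\}\times I_i$ in the second case. So from a cell we can compute both of these open subsets of $\Y_Z$.

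Given a carrier $S$ of $x$, we search for intervals $J$ of the first kind with $S\subseteq\{0,1\}\times J^\circ$. We also search for $J\subseteq I_i$ and $\beta$ with $S\subseteq\{\beta\}\times J^\circ$. Since $s(x)\in S$, we have $x\in J^\circ$ in both cases, and $\beta=Z(i)$ in the second. If $x\neq0$, this finds arbitrarily short cells around $x$. The second search does so for $x=c_i$, whose only carrier is $\{s(c_i)\}$, and the first does so for all other $x\neq 0$. As a cell is a finite object, distinct points are separated by computable classifiers.

On data $(x_m,n_m)_{m\leq\ell}$, the learner searches in this way for an index $j$ and pairwise disjoint cells $J_m$ around the $x_m$ with $m\neq j$, none of which contains $x_j$. It then gives $J_m^\circ$ the colour $n_m$, and the complement of $\bigcup_{m\neq j}J_m$ the colour $n_j$. If the search never ends, the classifier is everywhere $\bot$. For pairwise distinct points the search ends, as at most one of them is $0$.

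\item With $Z$ we can use the nearest neighbour rule. Conversely, an $A$-computable faithful learner gives an $A$-computable separating sequence $(f_t)$, as in $2\Rightarrow4$ above. Compute lifts $W_t$ of the sets $f_t^{-1}(0)$. Given $i$, search for $t$, a rational $q\in I_i$ and a bit $\beta$ with $f_t(q)=1$ and $(\beta,q)\in W_t$. Then $s(q)\notin W_t$, so $Z(i)=1-\beta$.

To see that the search ends, take $t$ with $f_t(0)=0$ and $f_t(c_i)=1$. Then $(1-Z(i),c_i)\in\rho^{-1}(0)\subseteq W_t$, so every rational close enough to $c_i$ will do. \qedhere
\end{enumerate}
\end{proof}

\paragraph*{Dropping compactness}
For spaces that are only locally compact, the oracle in the metrization argument of \cite[Section 5]{cmpr} is needed, and can again be arbitrarily strong.

\begin{proposition}
The subspace $(0,1]$ of $\Y_Z$ is computably admissible, computably Hausdorff, computably separable and effectively locally compact, and has a computable faithful learner. It is computably metrizable relative to $A$ iff $A$ computes $Z$.
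\end{proposition}

\begin{proof}
The first two properties pass to subspaces, and the rationals witness the third. The subspace is computably open, with lift $\{0,1\}\times(0,1]$, so its open sets are uniformly open in $\Y_Z$. Cells are uniformly closed, and hence uniformly compact, in $\Y_Z$. Given $x\in U$, we can therefore find a cell $J\subseteq U$ around $x$ and return $(J^\circ,J)$. Every carrier of $x\neq0$ projects to $\{x\}$, so the Euclidean distance is computable on the subspace. The nearest neighbour rule is then a computable faithful learner.

The oracle $Z$ suffices for metrization by Theorem \ref{theo:names}. Conversely, suppose that relative to $A$ the subspace is a computable metric space with a metric $d$. We may take the rationals as its dense sequence, so that a Cauchy name of $x$ is a sequence of rationals with $d(r_j,x)<2^{-j}$. Using $A$ we can enumerate the eventually constant Cauchy names, and these are dense among all Cauchy names. Translate them into names of carriers, and search for a carrier contained in $\{\beta\}\times I_i$ for some $\beta$. Any success gives $Z(i)=\beta$. The inclusion is confirmed after a finite prefix of any Cauchy name of $c_i$, so the search ends.
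\end{proof}

\paragraph*{Overtness in place of separability}
The procedures of \cite{cmpr} ask for overtness rather than a dense sequence. This is too weak for Theorem \ref{theo:char}.

\begin{proposition}
There is a computably admissible, compact, Hausdorff and overt space that is effectively locally compact and has a computable faithful learner, but is not computably metrizable.
\end{proposition}

\begin{proof}
Take $Z\not\leq_T\emptyset'$. Let $K$ be the one-point compactification of $\mathbb{N}\times\mathbb{Z}/4\mathbb{Z}$, and let $X=\{\infty\}\cup\bigcup_i R_i$ with $R_i=\{i\}\times\{0,1\}$. Define an anchored space by $s(\infty)=\rho(\infty)=\infty$ and
\[s(i,j)=(i,2j+Z(i)),\qquad\rho^{-1}(i,j)=\{i\}\times\{2j+Z(i),\,2j+Z(i)+1\}.\]
An open set is non-empty iff its lift includes some $\{i\}\times\{u,u+1\}$, so the space is computably overt.

The blocks $R_i$ and the tails $\{\infty\}\cup\bigcup_{i\geq m}R_i$ are uniformly open and closed. Adding $2$ to a carrier of $x\in R_i$ gives a carrier of the other point $x'$ of $R_i$. So from $x$ we can compute $\{x\}=R_i\setminus\{x'\}$ as an open and closed set. Given $x\in U$, we wait until either $x$ is found in a block or $x$ is found in a tail included in $U$, and return the singleton or that tail. This is effective local compactness.

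Equality is decidable within a block. Hence the metric that gives distinct points the distance $2^{-i}$, for the least $i$ such that $R_i$ contains one of them, is a computable function. The nearest neighbour rule is thus a computable faithful learner.

If the space were computably metrizable, it would have a computable sequence of open sets forming a base. Compute lifts of these. Given $i$, use $\emptyset'$ to find one such lift $W$ and some $u$ with $(i,u)\in W$ and $(i,u+1)\notin W$. These exist, as a lift of a singleton in $R_i$ contains one anchor of that block and omits the other. By the definition of a lift, $(i,u)$ is not an anchor, so $Z(i)\equiv u+1\pmod 2$. Thus $Z\leq_T\emptyset'$, a contradiction.
\end{proof}

\section{Future work}

Theorem \ref{theo:char} describes the verification spaces that have a computable faithful learner. By Theorems \ref{theo:main} and \ref{theo:names}, those with a computable faithful name-dependent learner form a strictly intermediate class, for which we have no intrinsic description.

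Without compactness or separability, a faithful learner no longer yields computable metrizability. In both of our examples, however, the learner comes from a distance function that is computable, even though it does not determine the representation. It would be interesting to know under which hypotheses a computable faithful learner must be accompanied by such a distance.

\end{document}
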